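# A Short Proof for a Family of Graph Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Ioannidis showed that minimizing $\|AP-PB\|$ over permutation, doubly stochastic, or orthogonal matrices yields pseudometrics on graphs. In the first two cases, they showed that a linear penalty on node attributes can be added. Their proof uses eleven lemmas and the Birkhoff–von Neumann theorem, and it verifies the metric axioms separately with and without attributes. We give a shorter, self-contained proof of all five of their metric theorems. The main observation is that the attribute penalty itself has the form $\|AP-PB\|$, for two graphs consisting of self-loops. The axioms therefore need to be checked only once, and a single application of Jensen's inequality supplies the estimate for both edges and attributes.

## 1 Introduction

Algorithms that cluster or search a collection of graphs often rely on the triangle inequality. A classical distance with this property is the *chemical distance* [10], which measures the disagreement between two graphs under the best matching of their nodes. Since that matching is hard to find, Bento and Ioannidis [2, 3] studied the larger family

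$$d_S(A,B)=\inf_{P\in S}\|AP-PB\|. \tag{1}$$

Here $A,B$ are weighted adjacency matrices, and $S$ is a set of admissible matchings, which may be fractional or orthogonal.

When nodes carry attributes, they add a term $\operatorname{tr}(P^\top D)$, where $D$ lists the distances between attributes. Their main result, Theorems 1–5 of [2], is that both constructions give pseudometrics. The added term does not look like (1), and they treat it with a second set of lemmas.

**Contributions.** We prove these five theorems in full, including directed graphs, all entry-wise and operator $p$-norms, and hard constraints on node colors. Two parts of the original argument are removed.

- **The second verification of the axioms.** For attributes in any metric space, we construct diagonal matrices $L_a,L_b$ with vector entries such that $\operatorname{tr}(P^\top D)$ is the entry-wise 1-norm of $L_aP-PL_b$ for every nonnegative $P$. The distance with attributes is thus an instance of (1). This identity replaces Lemmas 8–11 of [2].
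- **The decomposition into permutations.** In [2], the required norm bound is proved for permutations and transferred to doubly stochastic matrices by the Birkhoff–von Neumann theorem. Orthogonal matrices are treated separately. We obtain all three cases from one elementary bound on vectors, which also covers the attribute term.

The algorithmic results of [2] are separate statements and are not reproved here.

**Related Work.** The argument of Bento and Ioannidis is the only earlier one we know that covers all five theorems. We keep its algebraic core: the three identities in the proof of our Lemma 1 come from [2]. Safavi and Bento [12] axiomatize the composition and inversion of matchings, keeping the attribute term as a separate summand. Gervens and Grohe [6] prove the permutation case for general mismatch norms. Böker [4] treats fractional matchings of undirected graphs and graphons, without attributes, under the cut and spectral norms. He uses the fact that Markov operators are contractions, and our Lemma 2 proves a finite version of this classical fact (cf. [7]). Chung et al. [5] obtain a related pseudometric from a Hilbert–Schmidt term and a separate Euclidean feature cost.

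Treating attributes as part of the graph structure also has precedents. Jain [8] stores them on the diagonal of a vector-valued matrix, for permutation matchings. Patterson [11] treats attribute maps and incidence maps alike, and Bauer et al. [1] absorb attributes into metric-valued Gromov–Wasserstein kernels. Our contribution is to notice that the diagonal encoding, combined with the Fréchet–Kuratowski embedding [9], reproduces the penalty of [2] exactly, even for fractional matchings. We have not found this reduction in the literature.

## 2 Notation and Preliminaries

**Graphs.** A weighted directed graph on $[n]=\{1,\dots,n\}$ is a matrix in $\mathbb R^{n\times n}$. It is undirected if the matrix is symmetric. We also allow weights in a real normed space $(V,|\cdot|)$. A matrix $M\in V^{n\times n}$ can be transposed, and multiplied on either side by real matrices, with the usual rules. Until Section 4, the reader may take $V=\mathbb R$.

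**Matrix Norms.** Let $1\le p\le\infty$. For $x\in V^n$, let $\|x\|_p$ be the $p$-norm of $(|x_1|,\dots,|x_n|)$. The *entry-wise* norm $\|M\|_{(p)}$ is the $p$-norm of the list of all entries of $M$. For real $M$, the *operator* norm is $\max_{\|x\|_p=1}\|Mx\|_p$. These are the two families of norms considered in [2].

**Matchings.** We write $\mathbb P^n$, $\mathbb W^n$, and $\mathbb O^n$ for the permutation, doubly stochastic, and orthogonal matrices. Thus $P\in\mathbb W^n$ means that $P$ has nonnegative entries and $P\mathbf 1=P^\top\mathbf 1=\mathbf 1$. Each of these sets contains $I$ and is closed under products and transposes. Moreover, $\mathbb P^n$ and $\mathbb O^n$ are groups, and $\mathbb P^n\subseteq\mathbb W^n$.

**Metrics.** A *pseudometric* is a nonnegative symmetric function $d$ that satisfies $d(x,x)=0$ and the triangle inequality. The *symmetric extension* of a function $d$ is $\bar d(x,y)=d(x,y)+d(y,x)$. To accommodate hard constraints, we let abstract norms and metrics take the value $\infty$, with $0\cdot\infty=0$.

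## 3 Metrics over Weighted Graphs

We begin with the three theorems of [2] that involve no attributes, keeping their numbering.

**Theorem 1.** *For every entry-wise or operator norm, $d_{\mathbb P^n}$ is a pseudometric on $\mathbb R^{n\times n}$.*

The second concerns the convex relaxation.

**Theorem 2.** *For every entry-wise norm, $d_{\mathbb W^n}$ is a pseudometric on the real symmetric matrices. For every entry-wise or operator norm, $\bar d_{\mathbb W^n}$ is a pseudometric on $\mathbb R^{n\times n}$.*

The third concerns the orthogonal relaxation.

**Theorem 3.** *For the entry-wise and operator 2-norms, $d_{\mathbb O^n}$ is a pseudometric on $\mathbb R^{n\times n}$.*

### 3.1 Proof of Theorems 1–3

Following [2], call $S\subseteq\mathbb R^{n\times n}$ *contractive* for a norm on $V^{n\times n}$ if

$$\|PM\|\le\|M\|\quad\text{and}\quad\|MP\|\le\|M\|\qquad\text{for all }P\in S,\ M\in V^{n\times n}. \tag{2}$$

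We use two lemmas, proved in Appendix A. The first derives the metric axioms from (2).

**Lemma 1.** *Let $S$ contain $I$, be closed under products, and be contractive for a norm on $V^{n\times n}$. Then:*

*(a) $\bar d_S$ is a pseudometric on $V^{n\times n}$.*

*(b) If $S$ is a group, $d_S$ is a pseudometric on $V^{n\times n}$.*

*(c) If $S$ and the norm are invariant under transposition, $d_S$ is a pseudometric on the symmetric matrices in $V^{n\times n}$.*

The second establishes (2).

**Lemma 2.** *The set $\mathbb W^n$, and hence $\mathbb P^n$, is contractive for every entry-wise norm on $V^{n\times n}$ and every operator norm on $\mathbb R^{n\times n}$. So is $\mathbb O^n$ when $V=\mathbb R$ and $p=2$.*

By Lemma 2, we may apply Lemma 1 in each of the three theorems. Part (b) gives Theorems 1 and 3. Entry-wise norms are invariant under transposition, so parts (c) and (a) give Theorem 2. ∎

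## 4 Absorbing Metric Embeddings

We now show that attributes require no further work on the axioms.

**Embedded Graphs.** Fix a metric space $(Z,\rho)$. An *embedded graph* is a pair $(A,a)$ with $A\in\mathbb R^{n\times n}$ and $a:[n]\to Z$. Writing $D_{a,b}=[\rho(a(u),b(v))]_{u,v\in[n]}$, the distance of [2] is

$$d_S\big((A,a),(B,b)\big)=\inf_{P\in S}\Big[\|AP-PB\|+\operatorname{tr}(P^\top D_{a,b})\Big]. \tag{3}$$

Taking $\rho=\infty$ between distinct colors forces matchings of finite cost to respect colors. For $S=\mathbb P^n$ or $\mathbb W^n$, the infimum is attained, since $S$ is compact and the objective is lower semicontinuous.

**Theorem 4.** *For $S=\mathbb P^n$ and every entry-wise or operator norm, (3) is a pseudometric on embedded graphs.*

**Theorem 5.** *For $S=\mathbb W^n$ and every entry-wise norm, (3) is a pseudometric on undirected embedded graphs. For every entry-wise or operator norm, its symmetric extension is a pseudometric on all embedded graphs.*

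**Attributes as Self-Loops.** Suppose first that attributes are real numbers. Let $L_a=\operatorname{diag}(a(1),\dots,a(n))$ be the graph with a self-loop of weight $a(u)$ at each node $u$. Then

$$(L_aP-PL_b)_{uv}=P_{uv}\,\big(a(u)-b(v)\big).$$

For nonnegative $P$, the absolute values of these entries sum to $\operatorname{tr}(P^\top D_{a,b})$. Every metric space embeds isometrically in a normed space, so the same computation works in general (see Appendix A).

**Lemma 3.** *There is a normed space $U$, and for each $a:[n]\to Z$ a diagonal matrix $L_a\in U^{n\times n}$, such that*

$$\operatorname{tr}(P^\top D_{a,b})=\|L_aP-PL_b\|_{(1)}$$

*for all $a,b$ and all $P$ with nonnegative entries.*

**Proof of Theorems 4 and 5.** Take $V=\mathbb R\times U$, so that a matrix over $V$ is a pair $(M,N)\in\mathbb R^{n\times n}\times U^{n\times n}$. Give this pair the norm $\|M\|+\|N\|_{(1)}$. By Lemma 3, (3) is exactly the distance (1) between $(A,L_a)$ and $(B,L_b)$.

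By Lemma 2, both summands of the norm satisfy (2), so their sum does too. Lemma 1(b) now gives Theorem 4, and Lemma 1(a) gives the second claim of Theorem 5. If $\|\cdot\|$ is entry-wise, the norm on pairs is invariant under transposition. Since $(A,L_a)$ is symmetric whenever $A$ is, Lemma 1(c) gives the first claim. ∎

**Orthogonal Matchings.** Bento and Ioannidis remark that the linear penalty does not preserve the metric property over $\mathbb O^n$. This is where Lemma 3 stops applying, since $P$ may have negative entries. For attributes in Euclidean space $\mathbb R^k$, self-loops provide a substitute. With either 2-norm in the first term,

$$\min_{P\in\mathbb O^n}\bigg[\|AP-PB\|+\Big(\sum_{u,v}P_{uv}^2\,\|a(u)-b(v)\|_2^2\Big)^{1/2}\bigg]$$

is a pseudometric. Indeed, the second term is $\|L_aP-PL_b\|_{(2)}$ for $L_a=\operatorname{diag}(a(1),\dots,a(n))$. The square of this norm is a sum of $k$ squared real entry-wise 2-norms, so Lemma 2 gives (2), and Lemma 1(b) applies.

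## 5 Conclusion

The five metric theorems of Bento and Ioannidis all concern the single expression (1), because their attribute penalty is the cost of mismatching self-loops. This view also yields an orthogonal distance with attributes. We do not know whether that distance can be computed efficiently.

## Appendix A: Proof of Lemmas 1–3

### A.1 Proof of Lemma 1

Clearly $d_S\ge0$, and $P=I$ gives $d_S(A,A)=0$. For $P,Q\in S$, put $E=AP-PB$. Then

$$A(PQ)-(PQ)C=EQ+P(BQ-QC),$$

so (2) gives $d_S(A,C)\le\|E\|+\|BQ-QC\|$. Taking infima over $P$ and $Q$ proves the triangle inequality for $d_S$, and (a) follows.

In cases (b) and (c) we have, respectively,

$$BP^{-1}-P^{-1}A=-P^{-1}EP^{-1},\qquad BP^\top-P^\top A=-E^\top.$$

In either case $d_S(B,A)\le\|E\|$ for every $P\in S$, so $d_S(B,A)\le d_S(A,B)$. Exchanging $A$ and $B$ gives equality. ∎

### A.2 Proof of Lemma 2

In every case we claim that

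$$\|Px\|_p\le\|x\|_p\qquad\text{for all }P\in S,\ x\in V^n. \tag{4}$$

Orthogonal matrices preserve Euclidean length. For $P\in\mathbb W^n$, each entry of $Px$ is a weighted average of the entries of $x$, which settles $p=\infty$. For $p<\infty$, convexity of $|\cdot|^p$ gives

$$\sum_u\Big|\sum_vP_{uv}x_v\Big|^p\le\sum_{u,v}P_{uv}|x_v|^p=\sum_v|x_v|^p.$$

For operator norms, (4) says that $\|P\|\le1$, and (2) follows by submultiplicativity. For entry-wise norms, apply (4) with $P$ to each column of $M$, and with $P^\top$ to each row. ∎

### A.3 Proof of Lemma 3

Let $U$ be the space of real functions on $Z\times\mathbb N$, with the possibly infinite supremum norm. For $x\in Z$, define $\phi_x\in U$ by

$$\phi_x(z,t)=\min\{\rho(x,z),\,t\}.$$

The truncation at $t$ serves only to allow infinite distances. The triangle inequality for $\rho$ gives $|\phi_x-\phi_y|\le\rho(x,y)$. Taking $z=y$ and $t\to\infty$ shows that equality holds.

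Set $L_a=\operatorname{diag}(\phi_{a(1)},\dots,\phi_{a(n)})$. The $(u,v)$ entry of $L_aP-PL_b$ is $P_{uv}(\phi_{a(u)}-\phi_{b(v)})$, whose norm is $P_{uv}\,\rho(a(u),b(v))$. Summing over $u$ and $v$ proves the lemma. ∎
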